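# Relaxation or Fewer Subsets? Near-Optimal Ordered Subsets Algorithms Using Relaxation at Every Subiteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ordered subsets (OS) algorithm can be made to converge by relaxation or by reducing the number of subsets. Ahn and Fessler (2003) left open which is preferable. We answer this in the worst-case sense, up to logarithmic factors, for unconstrained strictly concave quadratic objectives and relaxation parameters at most one. Let $M$ be the number of subsets, $K$ the number of iterations, and $\kappa$ the condition number. Let $\sigma$ and $\omega$ measure the imbalance of the subset gradients and Hessians. If the subsets are ordered once at random and the relaxation decays geometrically at every subiteration, the last iterate has error $\tilde O(\kappa\sigma\omega/(MK))$, provided $K$ exceeds $1+\kappa(1+\omega^2)/M$ by a polylogarithmic factor. For equal Hessians, accuracy $\epsilon$ takes only $O((1+\kappa/M)\log^2(\kappa M/\epsilon))$ iterations. For even $M$, $K\le\kappa/32$ and $\omega\le\sqrt\kappa/3$, no prescribed choice of subsets, orders and relaxation improves on the first bound if the subobjectives are allowed to be nonconcave. In that range, every prescribed fixed-order schedule that changes the relaxation or the number of subsets only between iterations has error at least of order $\sigma\sqrt{\kappa/M}/K$, even for equal Hessians. Fewer subsets win once $K$ exceeds $\kappa$ by a logarithmic factor. After a warm-up, the rate $\tilde O(1/(MK))$ also holds for box-constrained strongly concave objectives with concave subobjectives, Lipschitz Hessians and strict complementarity.**

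***Index Terms*—Image reconstruction, incremental gradient methods, ordered subsets, penalized likelihood, relaxation.**

## I. Introduction

ORDERED subsets (OS) algorithms accelerate statistical image reconstruction by using one part of the data for each update. With noisy data the parts disagree, and an algorithm with a constant stepsize does not reach the solution. Ahn and Fessler [1] proved that diminishing relaxation restores global convergence. A second remedy is to reduce the number of subsets as the iterations proceed. They concluded by asking for quantitative rules for relaxation and by leaving open which remedy is better. In machine learning, the same choice is between decreasing the learning rate and increasing the batch size [2], [3].

Existing rates suggest that relaxation is slow. Consider $M$ subsets and $K$ iterations, and measure the distance to the solution. With a constant stepsize tuned to $K$, one random order has worst-case error at least of order $1/(\sqrt M K)$, even for quadratics. Reshuffling in every iteration gives $1/(MK)+1/(\sqrt M K^{3/2})$ [4], a rate that is also attained for objectives with Lipschitz Hessians [5]. Alternating the direction of the sweep raises the power of $K$ in the second term for quadratics, but does not remove that term [6]. With constant stepsizes, shuffling gives essentially no worst-case gain over independent sampling until $K$ exceeds the condition number [7]. The rate $1/(MK)$ can be reached by reordering the subsets using their observed gradients [8], and no order beats it with a constant stepsize [6], [9].

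In these lower bounds, as in [1], the stepsize does not change within an iteration. We show that this convention causes the $1/\sqrt M$ terms. When the relaxation decays smoothly from one subiteration to the next, the error due to gradient imbalance alone cancels to all polynomial orders. What remains is proportional to the *product* of the gradient and Hessian imbalances. On a class of quadratic problems we then prove two lower bounds, for budgets below a fixed fraction of the condition number. Reducing the number of subsets between iterations, with a fixed or reshuffled order, cannot produce this cancellation. And no prescribed OS schedule can remove the product term.

The idea of varying the relaxation within an iteration, so that all subsets contribute equally to the image noise, is due to Tanaka and Kudo [10]. Asymptotic convergence of related schemes was studied in [11], [12]. Geometric stepsizes are well known for independent sampling [13]. Our proofs use the accuracy of the trapezoidal rule for analytic functions [14] and Young's subdivision argument for Stieltjes sums [15]. To our knowledge, the finite-budget bounds below and the resulting comparison are new. Variance reduction [16] converges linearly by storing additional images; we study algorithms that store only the current image.

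Section II formulates the problem. Section III gives the algorithm and the upper and lower bounds. Section IV compares the two remedies. The proofs are in the appendices.

## II. Reconstruction Problem

### A. Objective Function

Let the data be divided into $M\ge2$ *blocks*, which are the smallest subsets available. Write the penalized objective as $\Phi=\sum_{m=0}^{M-1}f_m$. The relaxed OS separable paraboloidal surrogates (OS-SPS) update of [1] is
$$\lambda\leftarrow\mathcal P_{\mathcal B}\big(\lambda+\alpha D\nabla f_m(\lambda)\big),$$
where $D$ is a positive diagonal matrix and $\mathcal P_{\mathcal B}$ is the projection onto a box. Put $x=D^{-1/2}\lambda\in\mathbb R^p$ and $F_m(x)=-f_m(D^{1/2}x)$. The task is then to minimize $F=M^{-1}\sum_mF_m$ over a box $\mathcal X$, and the update is
$$x\leftarrow\mathcal P_{\mathcal X}\big(x-\alpha\nabla F_m(x)\big).\tag{1}$$
Except in Section III-C, there is no constraint.

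Let $\hat x$ be the minimizer, and define
$$H=\nabla^2F(\hat x),\qquad g_m=\nabla F_m(\hat x),\qquad E_m=\nabla^2F_m(\hat x)-H.$$
Both $g_m$ and $E_m$ sum to zero over $m$. We assume that $D$ is scaled so that
$$\kappa^{-1}I\preceq H\preceq I.\tag{2}$$
The *error* of $x$ is $\|x-\hat x\|_H$, where $\|v\|_H=\|H^{1/2}v\|$. For a quadratic, its square is $2(F(x)-F(\hat x))$.

Let $\mathcal Q(\kappa,\sigma,\omega)$ be the class of problems in which every $F_m$ is quadratic, (2) holds, and
$$\|g_m\|\le\sigma,\qquad\|H^{-1/2}E_m\|\le\omega,\qquad\forall m.\tag{3}$$
Penalized weighted least-squares problems have this form. The class does not require each $F_m$ to be convex. Two derived quantities will be useful:
$$\sigma_*=\sigma\sqrt{\kappa/M},\qquad\chi=\kappa\omega^2/M.$$
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### B. OS Schedules

An *OS schedule* has $K$ iterations. Each iteration partitions the blocks into subsets and visits them in some order. The subiteration for a subset $S$ is
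$$x\leftarrow x-\frac{\alpha}{|S|}\sum_{m\in S}\nabla F_m(x),\qquad0\le\alpha\le1.\tag{4}$$
The output is the last iterate. A schedule is *prescribed* if it is chosen, possibly at random, without examining the problem. It may depend on $M,K,\kappa,\sigma,\omega$.

An *iteration-wise* schedule is specified in advance by numbers $M_n$ and $\alpha_n$. Iteration $n$ cuts the list of blocks into $M_n$ consecutive groups of equal size and visits them in turn with relaxation $\alpha_n$. The list either has a *fixed order* or is *reshuffled* uniformly and independently in each iteration. This family contains the relaxation of [1] ($M_n=M$), subset reduction ($\alpha_n=1$), and all combinations of the two.

## III. Near-Optimal Relaxed OS Algorithms

### A. Relaxation at Every Subiteration

The algorithm is outlined in Table I. It keeps all $M$ subsets in one cyclic order. With $T=MK$ and an accuracy parameter $\Lambda$, it uses
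$$\alpha_t=\alpha_0e^{-3\Lambda t/T},\qquad\alpha_0=\frac{144\,\kappa\Lambda^2}{T},\qquad0\le t<T.\tag{5}$$

**TABLE I. Algorithm outline**

| Step | Operation |
|---|---|
| 1 | Order the blocks once, and number them $0,\dots,M-1$ in that order. |
| 2 | For $t=0,\dots,T-1$, obtain $x^{t+1}$ from $x^t$ by (1) with $m=t\bmod M$ and $\alpha=\alpha_t$. |
| 3 | Return $x^T$. |

The reason for (5) is as follows. The contribution of $g_m$ to the output is a sum of $K$ terms, one per visit, each damped by the later updates. If $\alpha$ is constant within an iteration, late blocks are damped less than early ones and receive more weight. Under (5), the total weight of each block is a trapezoidal sum for the *same* integral of an analytic function. The weights therefore agree to exponential accuracy, and $\sum_mg_m=0$ cancels the contributions.

### B. Convergence Bound

We say that an order has *discrepancy* $(\bar\sigma,\bar\omega)$ if, for every set $\mathcal I$ of at most $M$ cyclically consecutive blocks,
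$$\Big\|\sum_{m\in\mathcal I}g_m\Big\|\le\bar\sigma\sqrt{|\mathcal I|},\qquad\Big\|H^{-1/2}\sum_{m\in\mathcal I}E_m\Big\|\le\bar\omega\sqrt{|\mathcal I|}.\tag{6}$$
Under (3), a uniformly random order satisfies (6) with probability at least $1-\delta$ for
$$\bar\sigma=\sigma\sqrt\ell,\qquad\bar\omega=\omega\sqrt\ell,\qquad\ell=2\log(4pM^2/\delta).\tag{7}$$
See Lemma 1 in Appendix A. To include nonquadratic objectives, suppose that for all $x$ and $m$,
$$\big\|H^{-1/2}\big(\nabla F_m(x)-g_m-(H+E_m)(x-\hat x)\big)\big\|\le\rho\|x-\hat x\|_H^2.\tag{8}$$
Quadratics have $\rho=0$.

*Theorem 1:* There is an absolute constant $C$ with the following property. Assume (2), (6) and (8), and let $\Lambda\ge\max\{1,\log(\kappa MK)\}$. Suppose that
$$K\ge6\Lambda^2,\qquad MK\ge C\kappa\Lambda^2\big(1+\Lambda^4(\bar\omega+\rho\bar\sigma)^2\big),\tag{9}$$
and that $C\Lambda\rho\|x^0-\hat x\|_H\le1$. Then the unconstrained algorithm of Table I satisfies
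$$\|x^T-\hat x\|_H\le e^{-\Lambda}\big(\|x^0-\hat x\|_H+\bar\sigma\big)+C\Lambda^5\,\frac{\kappa\bar\sigma(\bar\omega+\rho\bar\sigma)}{MK}.$$

The proof is in Appendices A and B. For quadratics the starting point is arbitrary. Condition (9) allows $K$ to be far smaller than $\kappa$, which is the range in which one uses OS.

*Corollary 1:* For a problem in $\mathcal Q(\kappa,\sigma,0)$, any order, and $0<\epsilon<1$, the algorithm attains error at most $\epsilon(\|x^0-\hat x\|_H+\sigma)$ with
$$K=O\big((1+\kappa/M)\log^2(\kappa M/\epsilon)\big).$$

*Proof:* Every order satisfies (6) with $\bar\sigma=\sigma\sqrt M$ and $\bar\omega=0$. Take $\Lambda$ to be a large multiple of $\log(\kappa M/\epsilon)$, and take the smallest $K$ satisfying (9). ■

Thus equal Hessians suffice for $M$-fold acceleration, up to logarithms, at every accuracy when $M\le\kappa$. The subset gradients need not agree.

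### C. Box Constraints and Arbitrary Starting Images

Consider now the projected update (1) on a bounded box $\mathcal X$, under the following assumptions.

1. Each $F_m$ is convex on $\mathcal X$, with $\|\nabla F_m\|\le G$, $\|\nabla^2F_m\|\le1$ and an $L$-Lipschitz Hessian.
2. $\nabla^2F\succeq\kappa^{-1}I$ on $\mathcal X$.
3. For some $\vartheta>0$, each coordinate $\hat x_j$ of the constrained minimizer is either at distance at least $\vartheta$ from both bounds, or lies on a bound and has $|\partial_jF(\hat x)|\ge\vartheta$.

After scaling $D$, the first two hold for the emission problem of [1] with positive backgrounds and a quadratic penalty, under the hypotheses of [1, Lemma 1]. The third is strict complementarity.

*Theorem 2:* There are constants $K_0,\beta,C'$, depending only on $p,\kappa,G,L,\vartheta$ and the diameter of $\mathcal X$, with the following property. Let $\Lambda=\log(\kappa MK)$, and suppose that $K\ge6\Lambda^2$ and $MK\ge C'$. Order the blocks once, uniformly at random. From any point of $\mathcal X$, run $K_0$ iterations with $\alpha=\beta/M$ and then $K$ iterations with (5). With probability at least $1-1/(MK)$, the output satisfies
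$$\|x-\hat x\|\le C'\Lambda^4/(MK).$$

The proof is in Appendix C. The length of the warm-up does not depend on $M$ or $K$.

### D. Iteration-Wise Schedules Are Slower

The lower bounds use *balanced signs*: $M$ is even, and $(s_0,\dots,s_{M-1})$ is uniformly distributed over the $\pm1$ vectors with sum zero.

*Theorem 3:* Let $K\le\kappa/4$. Consider the problem
$$F_m(x)=\frac{x^2}{2\kappa}+\sigma s_mx,\qquad x\in\mathbb R,$$
which belongs to $\mathcal Q(\kappa,\sigma,0)$, and a fixed starting point with error $\sigma_*$. For every iteration-wise schedule, with probability at least $1/96$, the final error is at least $c\,\sigma_*/K$ if the order is fixed, and at least $c\,\sigma_*/K^{3/2}$ if it is reshuffled.

One may append a separate coordinate of curvature one, so that both bounds in (2) are attained.

### E. No Prescribed Schedule Is Faster

*Theorem 4:* Let $\kappa\ge16$, $\sigma>0$, $0<\omega\le\sqrt\kappa/3$ and $K\ge\chi$. There is a two-dimensional problem in $\mathcal Q(\kappa,\sigma,\omega)$, determined by balanced signs, and a starting point with error $2\kappa\sigma\omega/(MK)$, for which the final error is at least
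$$c\,\frac{\kappa\sigma\omega}{MK}\tag{10}$$
in each of the following cases.

(a) The subsets are single blocks. The bound then holds for all signs, orders and relaxation parameters, even if these are chosen adaptively.

(b) The schedule is any prescribed OS schedule, and $K\le\kappa/32$. The bound then holds with probability at least $1/48$.

Theorems 3 and 4 are proved in Appendix D. The block objectives used for Theorem 4 are convex exactly when $\omega^2\le4/\kappa$.

## IV. Results

Since $\kappa\sigma\omega/M=\sqrt\chi\,\sigma_*$, the bounds combine as follows.

*Corollary 2:* Let $M$ be even, $\sigma>0$, $p\ge2$ and $0<\omega\le\sqrt\kappa/3$. Consider problems in $\mathcal Q(\kappa,\sigma,\omega)$ of dimension at most $p$ and starting error at most $\Delta$, where $\Delta\ge2\sigma_*$. With $\ell$ and $\bar\sigma$ as in (7), put
$$\Lambda=\max\Big\{1,\ \log(\kappa MK),\ \log\frac{K(\Delta+\bar\sigma)}{\sqrt\chi\,\sigma_*}\Big\}.$$
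If $C\ell\Lambda^6(1+\kappa/M+\chi)\le K\le\kappa/32$, then the bounds in Table II hold. The upper bound holds for every problem with probability at least $1-\delta$. Each lower bound holds for some problem with probability at least $1/96$.

*Proof:* The first row is Theorem 1 with (7) and $\rho=0$. For the others, apply Theorems 3 and 4(b) and average over the signs. Their starting errors are at most $2\sigma_*$, since $K\ge\sqrt\chi$. ■

**TABLE II. Worst-case error after $K$ iterations**

| Schedule | Error |
|---|---|
| Relaxation (5), one random order | at most $C\ell\Lambda^5\sqrt\chi\,\sigma_*/K$ |
| Any prescribed OS schedule | at least $c\sqrt\chi\,\sigma_*/K$ |
| Iteration-wise, fixed order | at least $c\,\sigma_*/K$ |
| Iteration-wise, reshuffled | at least $c\,\sigma_*/K^{3/2}$ |

In this range, relaxation alone is optimal up to logarithms. When $\chi$ is small, it beats fixed-order subset reduction by a factor of at least $\chi^{-1/2}$, again up to logarithms. Theorem 3 does not cover subsets that grow within an iteration, or orders that are correlated across iterations by design. Theorem 4(b) shows that such prescribed schedules can at best tie.

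For large budgets the conclusion reverses. One subset with $\alpha=1$ has error at most $e^{-K/\kappa}\Delta$, whereas (10) continues to hold for every relaxation of the $M$ single blocks. The crossover is therefore at $K\approx\kappa$, up to logarithms. This is the budget at which the non-OS algorithm itself becomes effective.

The separation is largest when $\omega=0$. To reduce the error from $\sigma_*$ to $\epsilon\sigma_*$ with high probability, a fixed-order iteration-wise schedule needs at least $\min\{c/\epsilon,\kappa/4\}$ iterations. For $M\ge\kappa$, schedule (5) needs $O(\log^2(M/\epsilon))$.

The case $\omega=0$ occurs in an idealized scanner. Take unweighted parallel-beam least squares with symmetric radial sampling, and share a quadratic penalty equally among the blocks. Suppose the image space contains only angular harmonics of order less than $q$, and each block has $q$ views equally spaced over $180^\circ$. The squared norm of the view at angle $\theta$ is a trigonometric polynomial in $2\theta$ of degree less than $q$. Every block averages it exactly, so all block Hessians are equal. More generally, $(1-\eta)H\preceq H+E_m\preceq(1+\eta)H$ for all $m$ allows $\omega=\eta$.

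## V. Conclusion

We compared relaxation with subset reduction on a class of quadratic problems. In the range of Corollary 2, geometric relaxation at every subiteration is optimal up to logarithms among prescribed OS schedules. It needs no change in the data flow and no additional image. Its advantage over iteration-wise schedules is governed by the balance of the subset Hessians.

The comparison is a worst-case statement for unconstrained quadratics with $\alpha\le1$, and it excludes momentum and long steps. We have not determined the optimal dependence on $\omega$ for convex block objectives when $\omega^2>4/\kappa$. For constrained Poisson problems we proved the rate $\tilde O(1/(MK))$, but not the comparison. The constants and logarithmic powers are not optimized, and we report no experiments.

## Appendix A

This appendix treats the random order and the cancellation of the gradient imbalance.

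*Lemma 1:* Under (3), a uniformly random order satisfies (6) and (7) with probability at least $1-\delta$.

*Proof:* Let $X_m$ be symmetric matrices of size at most $2p$, with norm at most one and sum zero. A uniformly drawn $X$ satisfies $\mathbb Ee^{\theta X}\preceq(\cosh\theta)I$. For a sum $Y$ of $k$ independent draws, the Golden–Thompson inequality gives $\mathbb E\operatorname{tr}e^{\theta Y}\le2p\,e^{k\theta^2/2}$ [17].

The expectation of a convex function of the sum does not increase when the draws are made without replacement [18], [19]. Hence, in that case also,
$$\Pr\{\lambda_{\max}(Y)\ge\sqrt{k\ell}\}\le2p\,e^{-\ell/2}.$$
Apply this to the symmetric dilations of $g_m/\sigma$ and $H^{-1/2}E_m/\omega$, omitting a sequence that vanishes. A union bound over at most $M^2$ sets $\mathcal I$ completes the proof. ■

In the rest of this appendix and in Appendix B, assume (2), (5), (6), and
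$$\Lambda\ge\max\{1,\log(\kappa MK)\},\qquad K\ge6\Lambda^2,\qquad\alpha_0\le\tfrac12.$$
Put $\gamma=3\Lambda/K\le1/2$. Then $\alpha_t=\alpha_0e^{-\gamma t/M}$, $\alpha_0M/\gamma=48\kappa\Lambda$, and $e^\Lambda\ge12\kappa\Lambda^2$. Extending $\alpha_t$ beyond $T$ by the same formula, we have
$$\sum_{t<T}\alpha_t\ge45\kappa\Lambda,\qquad\sum_{t\ge T}\alpha_t\le96\kappa\Lambda e^{-3\Lambda}\le\tfrac12.\tag{11}$$
Extend $g_t$ and $E_t$ periodically, and define
$$z^{t+1}=(I-\alpha_tH)z^t-\alpha_tg_t,\qquad z^0=0.$$

*Lemma 2:* $\|z^T\|_H\le\|z^T\|\le\bar\sigma e^{-\Lambda}$.

*Proof:* For $h\in[1/\kappa,1]$ and complex $t$, let $\alpha(t)=\alpha_0e^{-\gamma t/M}$ and
$$\psi_h(t)=\alpha(t)\prod_{j\ge1}\big(1-h\alpha(t+j)\big).$$
This function is entire. Consider the half-strip $\operatorname{Re}t\ge0$, $|\operatorname{Im}t|\le\pi M/(3\gamma)$. There $|\arg\alpha|\le\pi/3$ and $|\alpha|\le1/2$, so
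$$|1-h\alpha|^2\le1-h|\alpha|+h^2|\alpha|^2\le e^{-h|\alpha|/2}.$$
In particular, $|\psi_h(t)|\le|\alpha(t)|$. If also $\operatorname{Re}t\le2M$, then
$$\sum_{j\ge1}|\alpha(t+j)|\ge(\alpha_0M/\gamma)e^{-2\gamma-\gamma/M}\ge12\kappa\Lambda,$$
and therefore
$$|\psi_h(t)|\le\alpha_0e^{-3\Lambda}.\tag{12}$$

Fix $0\le m<M$ and set $\phi(u)=\psi_h(m+Mu)$. Let $\Gamma_\pm$ run vertically from $1/2$ to $1/2\pm i\pi/(3\gamma)$ and then horizontally to the right. The residue theorem gives
$$\sum_{n\ge1}\phi(n)-\int_{1/2}^\infty\phi(u)\,du=\int_{\Gamma_+}\frac{\phi(u)\,du}{e^{-2\pi iu}-1}+\int_{\Gamma_-}\frac{\phi(u)\,du}{e^{2\pi iu}-1}.$$
On the vertical parts, the denominators have modulus $1+e^{2\pi|\operatorname{Im}u|}$. By (12), these parts contribute at most $\alpha_0e^{-3\Lambda}/\pi$. The horizontal parts contribute at most $4(\alpha_0/\gamma)e^{-6/\gamma}$, and $6/\gamma\ge3\Lambda$.

By (12), adding the term $n=0$ and moving the lower limit of integration to $-m/M$ cost at most $\frac52\alpha_0e^{-3\Lambda}$. Removing the terms $n\ge K$ costs at most $2(\alpha_0/\gamma)e^{-3\Lambda}$. Since $\alpha_0/\gamma\le K/6$, we obtain
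$$\Big|\sum_{n=0}^{K-1}\psi_h(m+nM)-\frac1M\int_0^\infty\psi_h(t)\,dt\Big|\le2Ke^{-3\Lambda}.\tag{13}$$

Let $\psi_H$ be the corresponding matrix function, and let $Q=\prod_{t\ge T}(I-\alpha_tH)$. By (11), $\|Q^{-1}\|\le2$. Moreover,
$$z^T=-Q^{-1}\sum_{m=0}^{M-1}\sum_{n=0}^{K-1}\psi_H(m+nM)\,g_m.$$
The integral in (13) does not depend on $m$, so it cancels because $\sum_mg_m=0$. As $\|g_m\|\le\bar\sigma$, we get $\|z^T\|\le4MK\bar\sigma e^{-3\Lambda}\le\bar\sigma e^{-\Lambda}$. ■

## Appendix B

This appendix controls the Hessian imbalance and proves Theorem 1. Put
$$\tau(s,t)=\sum_{s\le v<t}\alpha_v,\qquad\Pi(t,s)=\prod_{s\le v<t}(I-\alpha_vH),$$
and let $a=\sqrt{2\alpha_0}$ and $\Lambda_0=\log(e\kappa)\le\Lambda$. For $s<t$, we have
$$\Big\|\sum_{s\le v<t}\alpha_vg_v\Big\|\le a\bar\sigma\sqrt{\tau(s,t)},\qquad\Big\|H^{-1/2}\sum_{s\le v<t}\alpha_vE_v\Big\|\le a\bar\omega\sqrt{\tau(s,t)}.\tag{14}$$
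To see this, let $k=\min\{t-s,M\}$. Full cycles sum to zero, so (6) and summation by parts bound the first sum by $\alpha_s\bar\sigma\sqrt k$. Also $\tau(s,t)\ge k\alpha_s/2$. The second sum is treated in the same way.

Cut the $T$ subiterations into consecutive *windows* $[t_0,t_1]$ with $2\kappa\le\tau(t_0,t_1)\le3\kappa$. We call these windows *full*, and allow one shorter window at the end. For a sequence on a window, or on an initial part of one, define the norm
$$N(y)=\max\Big\{\max_t\|y^t\|_H,\ \max_{s<t}\frac{\|y^t-y^s\|}{\sqrt{\tau(s,t)}}\Big\}.$$
For an eigenvalue $h$ of $H$, the corresponding eigenvalue of $I-\Pi(t,s)$ lies between zero and $\min\{1,h\tau(s,t)\}$. Hence
$$\|(I-\Pi(t,s))w\|\le\sqrt{\tau(s,t)}\,\|w\|_H.\tag{15}$$
In particular, the sequence $\Pi(t,t_0)w$ has norm at most $\|w\|_H$.

We say that a forcing sequence $u_t$ has *size* at most $B$ if its sums $J(s,t)=\sum_{s\le v<t}u_v$ satisfy
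$$\|(I+\tau(s,t)H)^{-1/2}J(s,t)\|\le B\sqrt{\tau(s,t)}$$
throughout the window. For each pair $s<t$, this inequality follows from either $\|J\|\le B\sqrt\tau$ or $\|H^{-1/2}J\|\le B\tau$.

*Lemma 3:* Suppose that $y^{t+1}=(I-\alpha_tH)y^t-u_t$ and $y^{t_0}=0$, where $u$ has size at most $B$. Then $N(y)\le C\Lambda_0B$.

*Proof:* Let $\tilde y=y^t-\Pi(t,s)y^s$. Summation by parts gives
$$\tilde y=-\Pi(t,s)J(s,t)-\sum_{s\le v<t}\alpha_vH\Pi(t,v+1)J(v,t).$$
Write $\tau=\tau(v,t)$. On the eigenspace of $h$, both $\Pi(t,v)$ and $\Pi(t,v+1)$ are at most $2e^{-h\tau}$. For either matrix $\Pi$ and for $0\le\theta\le3/2$, it follows that
$$\|H^\theta\Pi J(v,t)\|\le2B\sqrt\tau\max_{0<h\le1}h^\theta\sqrt{1+h\tau}\,e^{-h\tau}\le CB\sqrt\tau\min\{1,\tau^{-\theta}\}.$$
Bounding the sums by integrals of nonincreasing functions, we obtain
$$\|\tilde y\|\le CB\Big(\sqrt{\tau(s,t)}+\int_0^{\tau(s,t)}\tau^{-1/2}d\tau\Big)\le CB\sqrt{\tau(s,t)},$$
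$$\|\tilde y\|_H\le CB\Big(1+\int_0^{3\kappa}\min\{1,1/\tau\}\,d\tau\Big)\le C\Lambda_0B.$$
The second bound, with $s=t_0$, controls $\|y^t\|_H$. The first bound and (15) then control the increments. ■

By (14), the forcing of $z$ has size at most $a\bar\sigma$. Over a full window, $\|\Pi\|\le e^{-2}$. Lemma 3 and a geometric series therefore give, on every window,
$$N(z)\le Z:=C\Lambda_0a\bar\sigma.\tag{16}$$

*Lemma 4:* For any sequence $y$, the forcing $u_t=\alpha_tE_ty^t$ has size at most $C\Lambda a\bar\omega N(y)$.

*Proof:* Let $W(s,t)=\sum_{s\le v<t}\alpha_vE_v$, and write $J(s,t)=W(s,t)y^s+R(s,t)$. Since $W$ is symmetric, (14) gives
$$\|W(s,t)y^s\|\le a\bar\omega\sqrt{\tau(s,t)}\,N(y).$$
For $s<v<t$,
$$R(s,t)=R(s,v)+R(v,t)+W(v,t)(y^v-y^s).$$
After multiplication by $H^{-1/2}$, the last term has norm at most
$$a\bar\omega N(y)\sqrt{\tau(s,v)\tau(v,t)}\le a\bar\omega N(y)\,\tau(s,t).$$
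Bisect the index interval repeatedly. The remainder vanishes on intervals of length one, there are at most $\lceil\log_2T\rceil$ levels, and $\tau$ is additive. Thus $\|H^{-1/2}R(s,t)\|\le C\Lambda a\bar\omega N(y)\tau(s,t)$. ■

Now consider a sequence satisfying
$$e^{t+1}=e^t-\alpha_t\big(He^t+g_t+E_te^t+r_t\big),\tag{17}$$
and put $d^t=e^t-z^t$.

*Lemma 5:* Let $[t_0,t]$ be an initial part of a window. Suppose that $\|H^{-1/2}r_v\|\le\nu\|d^v\|_H+\zeta$ for $t_0\le v<t$, and that $\Lambda_0(\Lambda a\bar\omega+\nu)\le c$. With $b=C\Lambda_0(\Lambda a\bar\omega Z+\zeta)$, we have
$$\|d^t\|_H\le2(\|d^{t_0}\|_H+b).$$
If $[t_0,t]$ is a full window, then $\|d^t\|_H\le e^{-1}\|d^{t_0}\|_H+2b$.

*Proof:* The sequence $d$ is the sum of $\Pi(\cdot,t_0)d^{t_0}$ and the response to the forcing $\alpha_v(E_v(d^v+z^v)+r_v)$. By Lemma 4 and (16), this forcing has size at most
$$C\Lambda a\bar\omega\,(N(d)+Z)+\nu N(d)+\zeta.$$
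For small $c$, Lemma 3 bounds the norm of the response by $N(d)/8+b$. Hence $N(d)\le\frac87(\|d^{t_0}\|_H+b)$. At the end of a full window,
$$\|d^t\|_H\le\big(e^{-2}+\tfrac17\big)\|d^{t_0}\|_H+\tfrac87b.\qquad■$$

If the hypotheses hold with the same $b$ up to time $t$, and $k$ full windows precede the current one, iteration gives
$$\|d^t\|_H\le2e^{-k}\|d^0\|_H+10b.\tag{18}$$
By (11), at least $14\Lambda$ full windows precede the last one.

*Proof of Theorem 1:* Condition (9) gives $\alpha_0\le1/2$. The error $e^t=x^t-\hat x$ satisfies (17). By (8) and (16),
$$\|H^{-1/2}r_v\|\le2\rho\|d^v\|_H^2+2\rho Z^2.$$
Take $\zeta=2\rho Z^2$, so that $b\le C\Lambda^3\alpha_0\bar\sigma(\bar\omega+\rho\bar\sigma)$.

We prove (18) by induction on $t$. If it holds before time $t$, we may use $\nu=2\rho(2\|e^0\|_H+10b)$. Put $\eta=\Lambda^2\sqrt{\alpha_0}(\bar\omega+\rho\bar\sigma)$. Then
$$\Lambda_0(\Lambda a\bar\omega+\nu)\le C\big(\eta+\eta^2+\Lambda\rho\|e^0\|_H\big).$$
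The right side is at most $c$ when the constant in the theorem is large enough. Lemma 5 therefore gives (18) at time $t$. Finally, combine (18) at $t=T$ with Lemma 2 and substitute the value of $\alpha_0$. ■

## Appendix C

This appendix proves Theorem 2. Here $C'$ denotes constants with the dependence allowed in that theorem.

*Warm-up.* For convex $F_m$ with gradients bounded by $G$, one iteration with constant $\alpha$ takes $x$ to a point $x^+$ satisfying [20, Lemma 2.1]
$$\|x^+-\hat x\|^2\le\|x-\hat x\|^2-2\alpha M\big(F(x)-F(\hat x)\big)+\alpha^2M^2G^2.$$
For $\alpha=\beta/M$, the right side is at most $(1-\beta/\kappa)\|x-\hat x\|^2+\beta^2G^2$. Given $0<\varrho\le\vartheta/2$, we can therefore choose $\beta$ and $K_0$, independently of $M$ and of the order, so that the second phase starts with $\|x^0-\hat x\|\le\varrho$.

*Notation.* Let $\mathcal A$ be the set of coordinates of $\hat x$ that lie on a bound, and let $\mathcal F$ be its complement. By translation and reflection, assume that $\hat x_j=0$ is the lower bound for $j\in\mathcal A$. Put $g_m=\nabla F_m(\hat x)-\nabla F(\hat x)$. Define $H$ and $E_m$ from the $\mathcal F\times\mathcal F$ blocks of the Hessians.

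The proof of Lemma 1, with $\delta=1/(MK)$, gives (6) with $\bar\sigma,\bar\omega\le C'\sqrt\Lambda$. We work on this event and use Appendices A and B on the coordinates in $\mathcal F$. Taking $MK$ large makes $\alpha_0\Lambda^3$ as small as required.

We prove by induction that $\|x^t-\hat x\|\le\vartheta/2$ and $\|d^t\|_H\le\varrho_1$, for a small constant $\varrho_1$. Suppose that these bounds hold before time $t$.

*Coordinates on a bound.* For $j\in\mathcal A$ and $v<t$,
$$x_j^{v+1}\le\max\{0,\ x_j^v-\alpha_v(\vartheta/2+g_{v,j})\}.$$
By (14), the increments $-\alpha_v(\vartheta/2+g_{v,j})$ over any interval of duration $\tau$ sum to at most
$$a\bar\sigma\sqrt\tau-\vartheta\tau/2\le a^2\bar\sigma^2/\vartheta-\vartheta\tau/4.$$
Unrolling the recursion gives, for $v\le t$,
$$0\le x_j^v\le\big(x_j^0-\vartheta\tau(0,v)/4\big)_++a^2\bar\sigma^2/\vartheta.\tag{19}$$
The first term vanishes once $\tau(0,v)\ge2$, and hence after the first window. If $\mathcal F$ is empty, this completes the induction and the proof.

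*Free coordinates.* Since $\alpha_0G\le\vartheta/2$, the projection does not affect these coordinates. Their error satisfies (17) with
$$\|r_v\|\le\tfrac L2\|e^v\|^2+\|x^v_{\mathcal A}\|.$$
Lemma 5 applies with $\nu=C'\varrho_1$ once $\varrho_1$ is small. By (16) and (19), we may take $b=C'(\varrho+\alpha_0\Lambda^2)$ in the first window and $b=C'\alpha_0\Lambda^2$ afterwards. Consequently,
$$\|d^t\|_H\le C'(\varrho+\alpha_0\Lambda^2),\qquad\|x^t-\hat x\|\le C'\big(\varrho+\alpha_0\Lambda^2+\sqrt{\alpha_0\Lambda}\big).$$
Choosing $\varrho$ small and $MK$ large closes the induction.

Applying (18) from the second window onward gives $\|d^T\|_H\le C'(e^{-\Lambda}+\alpha_0\Lambda^2)$. Together with Lemma 2 and (19), this yields $\|x^T-\hat x\|\le C'\Lambda^4/(MK)$. ■

## Appendix D

This appendix proves the lower bounds. We use the Paley–Zygmund inequality in the following form: if $X\ge0$ and $\mathbb EX^2\le12(\mathbb EX)^2$, then $\Pr\{X\ge\mathbb EX/2\}\ge1/48$.

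*Lemma 6:* Let $Y=\sum_mw_ms_m$ for balanced signs, and let $\tilde w$ be the vector $w$ minus its mean. Then $Y$ is symmetric, $\mathbb EY^2\ge\|\tilde w\|^2$, and $\mathbb EY^4\le12\|\tilde w\|^4$.

*Proof:* We have $Y=\sum_m\tilde w_ms_m$. Since $\mathbb Es_ms_k=-1/(M-1)$ for $m\ne k$, its variance is $\frac M{M-1}\|\tilde w\|^2$.

Generate the signs by a uniformly random perfect matching, followed by an independent orientation of each pair. Given the matching, $Y$ is a sum of independent symmetric signs with coefficients $\tilde w_m-\tilde w_k$. Its fourth moment is therefore at most $3(2\|\tilde w\|^2)^2$. ■

*Proof of Theorem 3:* Number the iterations $1,\dots,K$, and put
$$\theta_n=1-\alpha_n/\kappa,\qquad q_n=1-\theta_n^{M_n},\qquad P_n=\prod_{k>n}(1-q_k).$$
Then $\sum_{n\ge1}P_nq_n=1-P_0$. The output is $P_0x^0-\sigma Y$, where $Y$ is a symmetric weighted sum of the signs. If $P_0\ge1/2$, the error is at least $\sigma_*/2$ with probability at least $1/2$. Assume now that $P_0<1/2$.

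In iteration $n$, a subset followed by $j$ other subsets has total weight $\alpha_n\theta_n^jP_n$, spread evenly over its blocks. Let $\Delta_n$ be the weight of the second half of the list minus that of the first half. With $k=\lfloor M_n/2\rfloor$,
$$\Delta_n=\kappa P_n(1-\theta_n^k)(1-\theta_n^{M_n-k})\ge0.$$
If $M_n\ge2$, concavity of $k\mapsto1-\theta_n^k$ gives $\Delta_n\ge\kappa P_nq_n^2/6\ge\kappa(P_nq_n)^2/6$.

Iterations with $M_n=1$ contribute at most $K/\kappa\le1/4$ to $\sum_nP_nq_n$. The others therefore contribute at least $1/4$. By the Cauchy–Schwarz inequality,
$$\sum_n\Delta_n\ge\frac{\kappa}{96K},\qquad\sum_n\Delta_n^2\ge\frac{\kappa^2}{96^2K^3}.$$

A weight vector whose two half-sums differ by $\Delta'$ has centered norm at least $\Delta'/\sqrt M$. Lemma 6 thus gives $\mathbb EY^2\ge(\sum_n\Delta_n)^2/M$ for a fixed order. Under reshuffling the iterations contribute independently, so $\mathbb EY^2\ge\sum_n\Delta_n^2/M$.

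In both cases $\mathbb EY^4\le12(\mathbb EY^2)^2$. By the Paley–Zygmund inequality and symmetry, with probability at least $1/96$,
$$|P_0x^0-\sigma Y|\ge\sigma\sqrt{\mathbb EY^2/2}.$$
Dividing by $\sqrt\kappa$ gives the stated errors. ■

For Theorem 4, let $\xi=\omega/\sqrt\kappa\le1/3$ and $R=\sigma/\xi$, and take
$$F_m(x_1,x_2)=\frac{x_1^2+4x_2^2}{2\kappa}+s_m\xi\,x_1(x_2+R).$$
This problem belongs to $\mathcal Q(\kappa,\sigma,\omega)$ and has $\hat x=0$. Write $(x_1,x_2)=R(y,z)$ and define
$$V=1+y^2-(1+z)^2.$$
The solution lies on the curve $V=0$. The next lemma shows that each unbalanced update pushes the iterate toward the same side of this curve.

*Lemma 7:* For a subiteration (4), put $\theta=\alpha/\kappa$ and $u=\xi\alpha|S|^{-1}\sum_{m\in S}s_m$. The new value of $V$ satisfies
$$V^+\ge(1-4\theta-u^2)V+u^2/2.$$

*Proof:* The update is
$$y^+=(1-\theta)y-u(1+z),\qquad z^+=(1-4\theta)z-uy.$$
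Expansion gives
$$V^+=(1-4\theta-u^2)V+u^2+(2\theta+\theta^2)y^2+4\theta(1-4\theta)z^2+2u\theta y-6u\theta yz.$$
We have $2|u|\theta|y|\le\theta y^2+\theta u^2$. Since $|u|\le1/3$, also $6|u|\theta|yz|\le\theta(y^2+z^2)$. The claim follows from $\theta\le1/16$. ■

*Proof of Theorem 4:* Start at $y=0$, $z=-\chi/K$. This point has the stated error and satisfies $V\ge\chi/K$. By Lemma 7, $V$ remains nonnegative. The truncation $\bar V=\min\{V,1/4\}$ satisfies
$$\bar V^+\ge(1-4\theta)\min\{1/4,\ \bar V+u^2/4\}.$$
Hence, over any run of subiterations with $\sum\theta\le1/8$,
$$V_{\rm end}\ge\tfrac18\min\Big\{1,\ 4V_{\rm start}+\sum u^2\Big\}.\tag{20}$$

If the entire schedule has $\sum\theta<1/16$, then $V_{\rm end}\ge\chi/(8K)$. Otherwise, take the shortest final run with $\sum\theta\ge1/16$. It has $\sum\theta\le1/8$ and $\sum\alpha\ge\kappa/16$.

In case (a), $u^2=\xi^2\alpha^2$ and there are at most $MK$ subiterations. Therefore
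$$\sum u^2\ge\frac{\xi^2\kappa^2}{256MK}=\frac{\chi}{256K}.$$

In case (b), condition on the schedule. Each iteration has at most one subset with $|S|>M/2$, so such subsets contribute at most $K\le\kappa/32$ to $\sum\alpha$. Let $X$ be the sum of $u^2$ over the other subiterations of the final run. For each of them, Lemma 6 gives
$$\mathbb Eu^2\ge\frac{\xi^2\alpha^2}{2|S|},\qquad\mathbb Eu^4\le12(\mathbb Eu^2)^2.$$
Since $\sum|S|\le MK$, the Cauchy–Schwarz inequality gives $\mathbb EX\ge\chi/(2048K)$. Minkowski's inequality gives $\mathbb EX^2\le12(\mathbb EX)^2$. Thus $X\ge\chi/(4096K)$ with probability at least $1/48$.

In both cases, (20) yields $V_{\rm end}\ge c\chi/K$. With $r=\sqrt{y^2+z^2}$ we have $V\le r^2+2r$. As $\chi/K\le1$, it follows that $r\ge c\chi/K$. The final error is at least
$$\frac{Rr}{\sqrt\kappa}=\frac{\sigma r}{\omega}\ge c\,\frac{\kappa\sigma\omega}{MK}.\qquad■$$

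## References

[1] S. Ahn and J. A. Fessler, "Globally convergent image reconstruction for emission tomography using relaxed ordered subsets algorithms," *IEEE Trans. Med. Imag.*, vol. 22, 2003.

[2] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, 2012.

[3] S. L. Smith, P.-J. Kindermans, C. Ying, and Q. V. Le, "Don't decay the learning rate, increase the batch size," in *Proc. ICLR*, 2018.

[4] I. Safran and O. Shamir, "How good is SGD with random shuffling?" in *Proc. COLT*, 2020.

[5] "Random reshuffling: General analysis and improved rates," arXiv:2612.42798.

[6] S. Rajput, K. Lee, and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" in *Proc. ICLR*, 2022.

[7] I. Safran and O. Shamir, "Random shuffling beats SGD only after many epochs on ill-conditioned problems," in *Proc. NeurIPS*, 2021.

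[8] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," in *Proc. NeurIPS*, 2022.

[9] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," in *Proc. ICML*, 2023.

[10] E. Tanaka and H. Kudo, "Subset-dependent relaxation in block-iterative algorithms for image reconstruction in emission tomography," *Phys. Med. Biol.*, vol. 48, 2003.

[11] E. S. Helou Neto and A. R. De Pierro, "Convergence results for scaled gradient algorithms in positron emission tomography," *Inverse Problems*, vol. 21, 2005.

[12] J. Guo *et al.*, "A fast convergent ordered-subsets algorithm with subiteration-dependent preconditioners for PET image reconstruction," arXiv:2111.07886.

[13] X. Li, Z. Zhuang, and F. Orabona, "A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance," in *Proc. ICML*, 2021.

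[14] L. N. Trefethen and J. A. C. Weideman, "The exponentially convergent trapezoidal rule," *SIAM Rev.*, vol. 56, 2014.

[15] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[16] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NIPS*, 2013.

[17] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[19] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738.

[20] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, vol. 12, 2001.
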